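# When Is the Persistency Model a Random Utility Model? A Classification of 0-1 Problems with Replicable Items

Claude

*Autonomous unpublished manuscript*

The persistency model predicts the solution of a 0-1 problem with a random objective by choosing, separately for each instance, the most favorable joint distribution with given marginals. We ask when a single random linear objective reproduces these predictions as the set of available items changes. Each item may be offered in any finite number of variants that share its error distribution, and each error distribution has a density, a finite mean, and an interval as its support. In this setting, such an objective exists if and only if the marginals are shifted exponentials, all feasible solutions have the same total scale, and the feasible region is series-parallel. When the conditions hold, we construct explicit additive errors that also reproduce the expected optimal value. Necessity is proved by extending the persistence values to complex arguments and showing that the extension restricts the facets, edges, and triangular faces of the polytope. It follows that an acyclic route choice problem admits consistent marginals exactly when its network is series-parallel, whereas assignment problems of order at least three admit none.

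*Key words:* persistency; marginal distribution model; random utility; 0-1 polytopes; series-parallel networks

## 1. Introduction

A consumer who picks a product, a route, or a bundle solves a 0-1 program

$$Z(\tilde{\mathbf c})=\max\{\tilde{\mathbf c}'\mathbf x:\ \mathbf x\in\mathscr X\},\qquad \mathscr X\subseteq\{0,1\}^n,$$

whose coefficients the analyst does not observe. Natarajan, Song, and Teo (2009) proposed specifying only the marginal distributions of $\tilde{\mathbf c}$ and adopting the joint distribution that maximizes $E(Z(\tilde{\mathbf c}))$. Under that distribution, the probability that $x_i=1$ at the optimum is the *persistence value* of item $i$. This marginal distribution model (MDM) reduces to a concave program, and its persistence values serve as choice probabilities.

The maximizing distribution is rebuilt whenever an item is added or withdrawn. The predictions for different assortments therefore need not describe the same population of consumers. We ask for which marginals, and above all for which feasible regions $\mathscr X$, they do.

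We give a complete answer for 0-1 problems in which every item can be offered in arbitrarily many variants, such as several brands of a product or several carriers on a link. The marginals must be exponential, and their scales must have the same sum over every feasible solution. The region $\mathscr X$ must be the family of paths of a series-parallel network. These conditions are also sufficient.

## 2. Problem Formulation

We call the indices in $\mathscr N=\{1,\dots,n\}$ *types* and identify members of $\mathscr X$ with subsets of $\mathscr N$. We assume that $n\ge1$ and that every type belongs to some member. Write $P=CH(\mathscr X)$ for the convex hull and $\mathscr X|_J=\{v\in\mathscr X:v\subseteq J\}$. Type $i$ has an error distribution $F_i$ with a density, a finite mean, and an interval as its support.

A *catalog* is a finite set of *variants*. Variant $c$ has a type $i(c)$ and an arbitrary deterministic utility $V_c\in\mathbb R$. Its objective coefficient is $V_c$ plus an error with distribution $F_{i(c)}$. An *assortment* $S$ is a subset of the catalog, and $S_i$ denotes its variants of type $i$. A solution consists of a member $v\in\mathscr X$ and one variant from $S_i$ for each $i\in v$. We consider only assortments that have a solution.

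By Theorem 1 of Natarajan et al. (2009), the persistence values $p_c(S)$ form the unique maximizer of the strictly concave program

$$Z^*(S)=\max\Big\{\sum_{c\in S}\Big(V_cp_c+\int_{1-p_c}^1F_{i(c)}^{-1}(t)\,dt\Big):\ \mathbf p\ge0,\ \Big(\sum_{c\in S_i}p_c\Big)_{i\in\mathscr N}\in P\Big\}.\tag{1}$$

The constraints describe the convex hull of the solutions. Indeed, one can write the vector of type totals as a mixture of members of $\mathscr X$ and then draw variants in proportion to $p_c$.

**Definition 1.** The model $(\mathscr X,F)$ is *rationalizable* if every catalog admits a random vector $(\tilde U_c)$ with the following property. For each assortment $S$, the solution maximizing the sum of the $\tilde U_c$ is almost surely unique and contains $c$ with probability $p_c(S)$. The model is *additively rationalizable* if, in addition, $\tilde U_c=V_c+\tilde\eta_c$, the joint distribution of $\tilde\eta$ does not depend on the deterministic utilities, and the expected optimal value is $Z^*(S)$.

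The first notion is weak, since the distribution of $\tilde U$ may depend on the whole catalog in any way. Neither notion requires the errors to be independent or to have marginals $F_i$.

**Definition 2.** Let $\mathscr X_1$ and $\mathscr X_2$ be families on disjoint sets of types. Their *parallel composition* is $\mathscr X_1\cup\mathscr X_2$. Their *series composition* is $\{u\cup v:u\in\mathscr X_1,\ v\in\mathscr X_2\}$. A family is *series-parallel* if it is built from families $\{\{i\}\}$ by these operations.

These are the path families of two-terminal series-parallel networks. They are also the families of minimal true sets of monotone read-once formulas (see Karchmer et al. 1993).

The closest earlier work concerns the choice of a single item, where $P$ is a simplex. Mishra et al. (2014) showed that exponential marginals with a common scale give the logit model. Hofbauer and Sandholm (2002), Fudenberg et al. (2015), Kim and Tewari (2019), and Jain et al. (2026) exhibited separable concave objectives that have no random utility representation. Feng et al. (2017) showed that semiparametric models are strictly more general than additive random utility models. Ruan et al. (2022) showed that neither the MDM nor the random utility model contains the other. The idea of testing a model by replicating alternatives comes from Yellott (1977), who used it to characterize logit among models with independent, identically distributed errors.

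On general polytopes, additive errors induce a concave program (Berthet et al. 2020), and separable programs such as (1) are used for route choice (Fosgerau et al. 2022). We know of no earlier result identifying the polytopes on which a separable program comes from a random linear objective.

The present paper contributes three things. First, it classifies all rationalizable pairs $(\mathscr X,F)$ and shows that the two notions in Definition 1 coincide. Second, it constructs the errors explicitly. The construction uses positive stable laws, as do the representations of nested logit in Cardell (1997) and Galichon (2022). The additional difficulty here is that a series composition adds two independent optimal values. Third, it gives a polyhedral criterion for a family to be series-parallel, which converts local obstructions into the classification.

## 3. Main Results

### 3.1. Series-Parallel Problems

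We call the marginals *exponential* if $F_i^{-1}(1-m)=\nu_i-\mu_i\log m$ for $0<m<1$, with scales $\mu_i>0$. Write $\mu(J)=\sum_{i\in J}\mu_i$. The scales are *balanced* if $\mu(v)$ is the same for all $v\in\mathscr X$. Every series-parallel family admits balanced scales, because one branch of each parallel composition can be rescaled.

For exponential marginals, define the *attractions* $a_c=\exp((V_c+\nu_i)/\mu_i)$, where $i=i(c)$, and $a_i=\sum_{c\in S_i}a_c$. The term for $c$ in (1) is then $\mu_ip_c(1+\log(a_c/p_c))$. Given the type total $x_i$, it is optimal to set $p_c=x_ia_c/a_i$. Hence

$$Z^*(S)=\max\Big\{\sum_{i\in\mathscr N}\mu_ix_i\Big(1+\log\frac{a_i}{x_i}\Big):\ \mathbf x\in P,\ x_i=0\text{ if }a_i=0\Big\}.\tag{2}$$

Denote the maximizer by $\mathbf x(\mathbf a)$. On $(0,\infty)^n$ it is continuous and has positive coordinates. The gradient of the objective has entries $\mu_i\log(a_i/x_i)$.

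Suppose now that $\mathscr X$ is series-parallel and the scales are balanced. Fix a binary decomposition tree. All members of the family at a node $H$ have a common total scale $\mu_H$, because they can be exchanged within a member of $\mathscr X$. Put $a_H=a_i$ at leaf $i$. At a node with children $H_1,H_2$, put

$$a_H=\begin{cases}a_{H_1}+a_{H_2}&\text{(parallel)},\\ a_{H_1}^{\rho_H}a_{H_2}^{1-\rho_H},\quad\rho_H=\mu_{H_1}/\mu_H&\text{(series)}.\end{cases}$$

We claim that the maximum in (2) for node $H$, taken over $s$ times its polytope, is $\mu_Hs(1+\log(a_H/s))$. This follows by induction. At a series node the two values add, and at a parallel node it is optimal to divide $s$ in the ratio $a_{H_1}:a_{H_2}$. Writing $0$ for the root, we obtain

$$Z^*(S)=\mu_0(1+\log a_0),\qquad x_i=\prod_H\frac{a_{H'}}{a_H}.\tag{3}$$

The product runs over the parallel nodes above leaf $i$, and $H'$ is the child of $H$ containing $i$. We set $x_i=0$ if any node containing $i$ has zero attraction.

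To construct the errors, give each node a *cut* $\Gamma_H$. This is $\{i\}$ at leaf $i$, the union of the children's cuts at a parallel node, and $\Gamma_{H_1}$ at a series node. Every member of the family at $H$ meets $\Gamma_H$ exactly once. Take mutually independent variables $E_c$, standard exponential, for the variants, and $\omega_H$, uniform on $(0,\pi)$, for the series nodes. With $\gamma$ denoting Euler's constant, $\rho=\rho_H$, and $i=i(c)$, set

$$K_H=\frac{\sin\omega_H}{\sin(\rho\omega_H)^{\rho}\,\sin((1-\rho)\omega_H)^{1-\rho}},$$

$$\tilde\eta_c=\nu_i+\mu_i(1-\gamma-\log E_c)-\sum_{H\text{ series}:\ i\in\Gamma_H}\mu_H\log K_H.\tag{4}$$

**Proposition 1.** *If $\mathscr X$ is series-parallel and the marginals are exponential with balanced scales, then the errors (4) additively rationalize the model.*

**Proof.** See the appendix. □

**Example 1.** A traveler uses either link 3 or links 1 and 2 in succession, and $(\mu_1,\mu_2,\mu_3)=(\tfrac12,\tfrac12,1)$. Then $x_3=a_3/(a_3+\sqrt{a_1a_2})$. These probabilities arise from an independent Gumbel error for each variant, together with one shock $-\log(2\cos(\omega/2))$ common to all variants of link 1.

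### 3.2. Necessary Conditions

We begin with the marginals. This step only involves the choice among variants of one type.

**Proposition 2.** *If $(\mathscr X,F)$ is rationalizable, then the marginals are exponential.*

**Proof.** See the appendix. □

The restrictions on $\mathscr X$ come from offering many weak variants at random. In any fixed ranking, the position of the best offered variant is a rounded exponential variable. The persistence values must therefore be limits of Laplace transforms.

**Lemma 1.** *If the model is rationalizable, then each $x_i(\mathbf a)$ extends holomorphically to $\mathbb H^n=\{\mathbf a\in\mathbb C^n:\operatorname{Re}a_j>0\ \forall j\}$, and*

$$|x_i(\mathbf a)|\le x_i(\operatorname{Re}\mathbf a)\prod_j\frac{|a_j|}{\operatorname{Re}a_j}.\tag{5}$$

**Proof.** See the appendix. □

For a triangular face of $P$ with vertices $v_1,v_2,v_3$, let $O_j$ be the set of types that belong to the other two vertices but not to $v_j$. We call the face a *Wheatstone triangle* if at least two of $O_1,O_2,O_3$ are nonempty.

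**Proposition 3.** *If the model is rationalizable, then*

(a) *$P=\operatorname{aff}(P)\cap\mathbb R^n_+$;*

(b) *the scales are balanced;*

(c) *$P$ has no Wheatstone triangle.*

**Proof.** See the appendix. □

**Example 2.** The Wheatstone network has arcs $sa,sb,ab,at,bt$. Its path polytope is a triangle satisfying (a), and the scales $1,2,1,2,1$ satisfy (b). However, arc $sa$ is omitted only by the path $sbt$, and arc $bt$ only by the path $sat$. Condition (c) fails, so no marginals make this model rationalizable.

### 3.3. The Classification

Conditions (a) and (c) do not involve the marginals, and together they determine the structure of $\mathscr X$.

**Proposition 4.** *If $P=\operatorname{aff}(P)\cap\mathbb R^n_+$ and $P$ has no Wheatstone triangle, then $\mathscr X$ is series-parallel.*

**Proof.** See the appendix. □

**Theorem 1.** *For a 0-1 problem with variants and marginals as in §2, the following are equivalent:*

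(i) *The model is rationalizable.*

(ii) *The model is additively rationalizable.*

(iii) *The family $\mathscr X$ is series-parallel, and the marginals are exponential with balanced scales.*

**Proof.** Clearly (ii) implies (i). Propositions 2–4 show that (i) implies (iii), and Proposition 1 shows that (iii) implies (ii). □

## 4. Applications: Discrete Choice Modeling

### 4.1. Route Choice

Let $\mathscr X$ consist of the $s$–$t$ paths of an acyclic network in which every arc lies on such a path. Variants are parallel copies of arcs.

**Corollary 1.** *Rationalizable marginals exist if and only if the network is series-parallel. In that case they are exactly the exponential marginals whose scales are differences $\mu_{kl}=\varphi_l-\varphi_k>0$ of node potentials.*

**Proof.** An acyclic two-terminal network that is not series-parallel contains a subdivision of the directed Wheatstone network (Duffin 1965, Valdes et al. 1982). Join it to $s$ and $t$ by paths, which meet it only at its terminals by acyclicity. The resulting subnetwork has three $s$–$t$ paths, and they span a Wheatstone triangle of $P$. The remaining claims follow from Theorem 1, because all paths have equal length exactly when the arc lengths are potential differences. □

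The same network is the obstruction in Braess's paradox (see Milchtaich 2006). When the network is a tree with its leaves merged into $t$, formula (3) is the nested logit formula.

### 4.2. Selection, Assignment, and Budget Constraints

**Corollary 2.** *In the setting of §2, no marginals are rationalizable for*

(a) *the bases of a loopless matroid that is not a direct sum of rank-one matroids;*

(b) *the $m\times m$ assignment problem with $m\ge3$;*

(c) *a 0-1 knapsack problem in which buying nothing is feasible.*

**Proof.** For (a), a series composition is a direct sum. A parallel composition satisfies basis exchange only if the rank is one, since otherwise an exchange between its branches produces a basis meeting both. Induction gives the claim.

For (b), join two types if some solution contains both. A parallel composition makes this graph disconnected, and a series composition makes its complement disconnected. For $m\ge3$ both graphs are connected.

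For (c), the empty solution and a nonempty solution have different total scales. □

Part (a) covers choosing $r$ of $n$ items for $2\le r\le n-1$. It also covers spanning trees of any connected loopless graph with a cycle of length at least three.

The theorem applies as well to the marginal moment model of Natarajan et al. (2009), when variants of type $i$ share the variance $\sigma_i^2>0$. Its objective terms $V_cp_c+\sigma_i\sqrt{p_c(1-p_c)}$ are those of (1) with

$$F_i^{-1}(1-m)=\frac{\sigma_i(1-2m)}{2\sqrt{m(1-m)}}.$$

These marginals are not exponential, so that model is not rationalizable for any $\mathscr X$.

## 5. Conclusion

For 0-1 problems with replicable items, the persistency model describes one population of linear optimizers exactly when it takes the series-parallel form (3). Outside this class, no choice of marginals and no dependence among the rationalizing coefficients restores consistency.

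The necessity proof uses catalogs of unbounded size. It does not decide rationalizability for one fixed catalog, and it does not bound the number of variants needed to expose a failure. It also concerns linear objectives, not arbitrary random rankings of whole solutions. Finally, the classification for integer variables with more than two values remains open.

## Appendix

**Proof of Proposition 1.** We use Kanter's (1975) representation of stable laws. If $K$ is distributed as $K_H$ with parameter $\rho\in(0,1)$ and $E'$ is an independent standard exponential, then $Y=(K(E')^{1-\rho})^{-1/\rho}$ satisfies $E(e^{-sY})=e^{-s^\rho}$ for $s\geq 0$. For a further independent standard exponential $E''$, this gives

$$\Pr\big((E'')^\rho(E')^{1-\rho}K>t\big)=\Pr(E''>t^{1/\rho}Y)=e^{-t}.\tag{6}$$

The terms $\mu_i(1-\gamma)$ in (4) add $\mu_0(1-\gamma)$ to every solution, so we omit them for now. Let $Z_H$ be the optimal value at node $H$ when only the shocks of $H$ and its descendants are included. Put $T_H=e^{-Z_H/\mu_H}$. A node has no solution exactly when $a_H=0$, and then we set $T_H=\infty$.

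For $a_H>0$, we prove by induction that $T_H$ is exponential with rate $a_H$. We also prove that the optimal solution at $H$ is almost surely unique, is independent of $T_H$, and has the persistence values of that node as its inclusion probabilities.

*Leaf.* Here $T_H=\min_cE_c/a_c$. The minimum of independent exponentials is exponential with the sum of the rates. Its index is independent of its value and is chosen in proportion to the rates.

*Parallel node.* Here $T_H=\min(T_{H_1},T_{H_2})$, and the same facts apply. The children's solutions are independent of $(T_{H_1},T_{H_2})$, so the selected solution is independent of $T_H$. Child $H_k$ is selected with probability $a_{H_k}/a_H$, as in (3).

*Series node.* Every solution meets $\Gamma_H$ once, so the optimal solution is the union of the children's solutions, and

$$T_H=T_{H_1}^{\rho_H}\,T_{H_2}^{1-\rho_H}\,K_H.$$

By (6), this variable is exponential with rate $a_H$. It is independent of both children's solutions.

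At the root, $E(Z_0)=\mu_0(\log a_0+\gamma)$. Restoring the omitted constant gives the value in (3). □

**Proof of Proposition 2.** Fix a type $i$ and a member $v\ni i$. Put $g(t)=1-F_i(-t)$, and let $h$ be its continuous, strictly increasing inverse on $(0,1)$.

*Reduction to a single choice.* Given finitely many utilities $V_c$, form a catalog with type-$i$ variants of utility $L+V_c$ and two variants of utility $L$ for each other type in $v$. Take $L$ so large that every coefficient has a positive median. Offer a set $B$ of at least two type-$i$ variants, together with all variants of the other types.

Relax the constraint in (1) so that each type total is merely at most one. At the relaxed optimum every total in $v$ equals one, since otherwise some $p_c<1/2$ could be raised with profit. This optimum is therefore feasible in (1). Its type-$i$ part is

$$\pi_c(B)=g(V_c-\lambda),\qquad\text{where }\sum_{c\in B}g(V_c-\lambda)=1.$$

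We call $\lambda$ a multiplier of $B$. A rationalizing vector uses type $i$ almost surely. Hence $\pi_c(B)$ is the probability that $\tilde U_c$ exceeds all the other coefficients in $B$.

*An exchange property.* Fix $m\in(0,1/2)$ and $k\in\{2,3\}$. Let variant $o$ have utility $h(1-2m)$. Let the block $A$ be one variant of utility $h(m)$, and let the block $A'$ be $k$ variants of utility $h(m/k)$. Let $r$ be any further variant.

Use a catalog containing $o$, $r$, and $M$ disjoint copies of each block. Let $\xi_l$ and $\xi_l'$ indicate that $o$ beats every variant in the $l$th copy of $A$ and of $A'$, respectively. Offering $o$ with any two distinct blocks gives multiplier zero. So the product of any two distinct indicators has mean $1-2m$.

The differences $\xi_l-\xi'_l$ are thus pairwise orthogonal, and their average has second moment at most $1/M$. Multiply this average by the indicator that $o$ beats $r$ and take expectations. This gives

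$$|\pi_o(\{o,r\}\cup A)-\pi_o(\{o,r\}\cup A')|\le M^{-1/2}.$$

Since $M$ is arbitrary, the two probabilities are equal.

Suppose that $q=g(h(1-2m)+\delta)$ satisfies $0<q<1-g(h(m)+\delta)$. Choose $r$ so that $\{o,r\}\cup A$ has multiplier $-\delta$. Then $o$ has probability $q\in(0,1)$ in both assortments, so both have multiplier $-\delta$. Subtracting the two multiplier equations gives

$$g(h(m)+\delta)=k\,g(h(m/k)+\delta).\tag{7}$$

*Solving the equation.* The condition on $q$ holds for $\delta$ near zero. Thus (7) shows that $h(m)-h(m/k)$ is locally constant, and hence constant, on $(0,1/2)$. Write the constant for $k=2$ as $\mu\log2$, where $\mu>0$.

On $y<-\log2$, the continuous function $h(e^y)-\mu y$ has period $\log2$ and is therefore bounded. A shift by $\log3$ changes it by a constant, which must be zero. The two periods are incommensurable, so the function is constant. Thus $h(m)=\mu\log m-\nu$ on $(0,1/2)$ for some $\nu$.

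Finally, fix $m'\in[1/2,1)$, put $\delta=h(m')-h(m)$, and let $m\uparrow1/2$. Then $\delta$ stays bounded, while $q$ is positive and tends to zero. So (7) applies with $k=2$ and yields $h(m')=h(m'/2)+\mu\log2$. The formula for $h$ therefore holds on $(0,1)$, and $F_i^{-1}(1-m)=-h(m)=\nu-\mu\log m$. □

**Proof of Lemma 1.** The marginals are exponential by Proposition 2. Take a catalog with $M^2$ variants of each type, each of attraction $1/M$, and a rationalizing vector $\tilde U$.

Fix a real $\mathbf a>0$. Offer each type-$j$ variant with probability $1-e^{-a_j/M}$, independently of everything else. The total offered attraction $\tilde a_j$ has mean tending to $a_j$ and variance at most $a_j/M$. Hence

$$f_M(\mathbf a):=E\big(x_i(\tilde{\mathbf a})\,\mathbb I(\tilde{\mathbf a}>0)\big)\longrightarrow x_i(\mathbf a).$$

Given $\tilde U$, rank the variants of each type by decreasing coefficient. The ranks of the best offered variants are distributed as $\lceil MT_j\rceil$, where the $T_j$ are independent exponentials with rates $a_j$. A rank above $M^2$ means that no variant is offered. Almost surely, these ranks and $\tilde U$ determine whether type $i$ is used. Averaging over $\tilde U$ gives

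$$f_M(\mathbf a)=\int_{\mathbb R_+^n}\phi_M(\mathbf t)\prod_ja_je^{-a_jt_j}\,d\mathbf t,$$

where $0\le\phi_M\le1$ and $\phi_M$ does not depend on $\mathbf a$.

This integral is holomorphic on $\mathbb H^n$ and satisfies (5) with $f_M$ in place of $x_i$. Since $f_M\le1$ at real points, the sequence is locally bounded. By Montel's theorem a subsequence converges locally uniformly, and its limit is the required extension. □

Parts (b) and (c) of Proposition 3 rest on the following fact.

**Lemma 2.** *Let $\alpha>0$ and $\beta\ge0$. Suppose that $r$ is holomorphic on $|\operatorname{Im}\tau|<W$ and omits the values $0$ and $-1$. Suppose also that, for real $\tau$, it is positive and satisfies $\alpha\log r+\beta\log(1+r)=\tau$. Then $W\le\pi\alpha$.*

**Proof.** Differentiation and the identity theorem give

$$(\alpha+(\alpha+\beta)r)\,r'=r(1+r)$$

throughout the strip. The right side never vanishes, so $r$ omits $z_*=-\alpha/(\alpha+\beta)$.

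Put $\psi(z)=\alpha\log z+\beta\log(1+z)$, so that $r(\psi(z))=z$ for $z>0$. Start at a small $\epsilon>0$, follow the upper semicircle to $-\epsilon$, and then follow the real axis to $z_*$. The function $\psi$ continues analytically along this path, including its endpoint, because the second term is absent when $z_*=-1$. Along the path, $|\operatorname{Im}\psi|\le\pi\alpha+\beta\arcsin\epsilon$.

If $W>\pi\alpha$, the image of the path lies in the strip for small $\epsilon$. The identity $r(\psi(z))=z$ then persists up to $z_*$, a contradiction. □

**Proof of Proposition 3.** (a) Suppose that some facet lies in no hyperplane $x_i=0$. A point $\mathbf x^\circ$ in its relative interior then has positive coordinates. Let $\mathbf w'\mathbf x$ be a linear function whose maximizers on $P$ form this facet, and put $a_i(t)=x_i^\circ e^{tw_i/\mu_i}$.

The gradient of (2) at $\mathbf x^\circ$ is $t\mathbf w$. Hence $\mathbf x(\mathbf a(t))=\mathbf x^\circ$ exactly when $t\ge0$. This is impossible, because Lemma 1 makes $\mathbf x(\mathbf a(t))$ real analytic on $\mathbb R$. So every facet is defined by an inequality $x_i\ge0$, which proves (a).

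Consequently, the vertices of any face form the family $\mathscr X|_J$, where $J$ is their union. In particular, no member of $\mathscr X$ contains another. The model on a face is itself rationalizable, since we may use catalogs with types in $J$ only. We may therefore apply Lemma 1 on any face.

(b) The graph of $P$ is connected, so it suffices to treat an edge with vertices $u,v$. Suppose that $m=\mu(u\setminus v)$ is smaller than $m'=\mu(v\setminus u)$. Both numbers are positive.

Set $a_i=e^{\tau/(m+m')}$ on $u\setminus v$, $a_i=e^{-\tau/(m+m')}$ on $v\setminus u$, and $a_i=1$ on $u\cap v$. For real $\tau$, the optimum $pu+(1-p)v$ satisfies

$$m\log p-m'\log(1-p)=\tau.$$

By Lemma 1, $p(\tau)$ is holomorphic for $|\operatorname{Im}\tau|<\pi(m+m')/2$. It omits $0$ and $1$, since either value would give a pole on the left side of $mp'/p+m'p'/(1-p)=1$.

Thus $r=p/(1-p)$ satisfies Lemma 2 with $\alpha=m$ and $\beta=m'-m$. It follows that $(m+m')/2\le m$, a contradiction.

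(c) Work on a Wheatstone triangle. Let $I_j$ be the set of types that belong to $v_j$ alone, and put $m_j=\mu(I_j)$ and $\ell_j=\mu(O_j)$. Each $m_j$ is positive, because the opposite edge is a face. By (b), $m_j-\ell_j$ does not depend on $j$. Label the vertices so that $\ell_1\ge\ell_2\ge\ell_3$. Then $\ell_1,\ell_2>0$ and $m_2\ge m_3$. Put $D_j=m_j+\ell_1$ for $j=2,3$.

We pass to a limit at the vertex $v_1$. Set $a_i=b_i$ for $i\in v_1$ and $a_i=\delta b_i$ otherwise. Write the optimum as $\sum_jp_jv_j$, so that $x_i=p_j$ on $I_j$ and $x_i=1-p_j$ on $O_j$. Put $y_j=p_j/\delta$. For real $\mathbf b>0$ and $j=2,3$, the optimality condition in the direction $v_j-v_1$ reads

$$m_j\log y_j+\ell_1\log(y_2+y_3)=t_j+m_1\log p_1+\ell_j\log(1-p_j),\tag{8}$$

where

$$t_j=\sum_{i\in v_j\setminus v_1}\mu_i\log b_i-\sum_{i\in v_1\setminus v_j}\mu_i\log b_i.$$

Equation (8) implies $y_j\le e^{t_j/D_j}$. By (5), the extensions of $y_2$ and $y_3$ are then locally bounded on $\{\operatorname{Re}\mathbf b>0\}$, uniformly in $\delta$. Let $\delta\to0$ along a sequence on which they converge locally uniformly, and keep the names $y_2,y_3$ for the holomorphic limits.

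For real $\mathbf b$ we have $p_2,p_3\to0$, so the right side of (8) tends to $t_j$. Both logarithms on the left are bounded above, and hence also below. The limits are therefore positive and satisfy

$$m_j\log y_j+\ell_1\log(y_2+y_3)=t_j\qquad(j=2,3).\tag{9}$$

For $|\operatorname{Im}\sigma|<\pi/2$, set $b_i=e^{\sigma}$ on $I_3\cup O_2$, $b_i=e^{-\sigma}$ on $I_2\cup O_3$, and $b_i=1$ elsewhere. Then $t_2=-(m_2+\ell_2)\sigma$ and $t_3=(m_3+\ell_3)\sigma$.

Differentiating (9) shows that

$$m_j\frac{y_j'}{y_j}+\ell_1\frac{(y_2+y_3)'}{y_2+y_3}$$

is constant on the strip. A zero of $y_j$ or of $y_2+y_3$ would give this expression a positive residue. Hence $r=y_3/y_2$ is holomorphic and omits $0$ and $-1$.

Eliminating $\log y_2$ from (9) gives $\alpha\log r+\beta\log(1+r)=\kappa\sigma$ for real $\sigma$, where

$$\alpha=\frac{m_3}{D_3},\qquad\beta=\ell_1\Big(\frac1{D_3}-\frac1{D_2}\Big)\ge0,\qquad\kappa=\frac{m_3+\ell_3}{D_3}+\frac{m_2+\ell_2}{D_2}.$$

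Lemma 2, applied with $\tau=\kappa\sigma$, yields $\kappa\le2\alpha$. But $m_2/D_2\ge m_3/D_3$ and $\ell_2>0$, so $\kappa>2\alpha$. This is a contradiction. □

**Proof of Proposition 4.** We use induction on $n$. The result is clear if $\mathscr X$ has one member, which includes the case $n=1$. As noted above, the first hypothesis implies that no member contains another.

Fix a vertex $v$. For each neighbor $u$ of $v$, write $A(u)=u\setminus v$ and $R(u)=v\setminus u$. Both sets are nonempty. If $v,u,u'$ span a triangular face, then at most one of the sets

$$A(u)\cap A(u'),\qquad R(u)\setminus R(u'),\qquad R(u')\setminus R(u)\tag{10}$$

is nonempty.

*Step 1: If $A(u)$ meets $A(u')$, then $R(u)=R(u')$.* Let $i$ be a common element. Take a bounded cross section of the tangent cone of $P$ at $v$. Its vertices correspond to the neighbors of $v$, and its edges to the two-dimensional faces through $v$.

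The neighbors containing $i$ induce a connected subgraph of this cross section. Indeed, from each of them there is a path on which coordinate $i$ increases, ending in the face that maximizes this coordinate, and that face has a connected graph. It thus suffices to treat $u,u'$ lying in a two-dimensional face with $v$.

Such a face projects injectively onto two coordinates, so it is a triangle or a parallelogram. In a parallelogram the fourth vertex $u+u'-v$ would have $i$th coordinate 2. The face is therefore a triangle, and (10) gives $R(u)=R(u')$.

*Step 2: A description of $P$.* Every point of $P$ lies in the tangent cone. Conversely, a point of that cone lies in $\operatorname{aff}(P)$ and has nonnegative coordinates outside $v$. The first hypothesis therefore gives

$$P=\Big\{v+\sum_ut_u(u-v):\ \mathbf t\ge0,\ \sum_{u:\,j\in R(u)}t_u\le1\ \ \forall j\in v\Big\}.\tag{11}$$

*Step 3: Any two sets $R(u),R(u')$ are disjoint or nested.* Suppose that they meet and are distinct. Consider the face of $P$ supported on $v\cup u\cup u'$. If a point of this face has $t_w>0$ in (11), then $A(w)\subseteq A(u)\cup A(u')$.

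By Step 1, $A(w)$ meets only one of these two sets, say $A(u)$, and $R(w)=R(u)$. Hence $w\subseteq u$, and so $w=u$. Only $t_u$ and $t_{u'}$ can thus be positive, and a common element of $R(u)$ and $R(u')$ forces $t_u+t_{u'}\le1$. The face is the triangle spanned by $v,u,u'$, and (10) shows that the two sets are nested.

*Step 4: Decomposition.* Suppose first that $R(u)=v$ for some neighbor $u$. Let $\mathscr N_1$ be the union of all such neighbors, and let $\mathscr N_2=\mathscr N\setminus\mathscr N_1$. By Step 1, $v$ and all its other neighbors lie in $\mathscr N_2$.

For a point of (11), put $s=\sum_{R(u)=v}t_u\le1$. The point equals

$$\sum_{R(u)=v}t_uu+\Big[(1-s)v+\sum_{R(u)\ne v}t_u(u-v)\Big].$$

The first sum is $s$ times a point of $P$ supported on $\mathscr N_1$. By the constraints in (11), the bracket is $1-s$ times a point of $P$ supported on $\mathscr N_2$. So $\mathscr X$ is the parallel composition of $\mathscr X|_{\mathscr N_1}$ and $\mathscr X|_{\mathscr N_2}$.

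Otherwise, choose a maximal set $R_0$ among the $R(u)$. It is a proper subset of $v$. Put

$$\mathscr N_1=R_0\cup\bigcup_{R(u)\subseteq R_0}A(u),\qquad\mathscr N_2=\mathscr N\setminus\mathscr N_1.$$

Both sets are nonempty. By Steps 1 and 3, every direction $u-v$ is supported on one of them, and every constraint in (11) involves directions from only one side. Thus $P$ is a Cartesian product and $\mathscr X$ is a series composition.

In both cases, each part has fewer types and is a face of $P$ with constant coordinates deleted. It inherits both hypotheses and is series-parallel by induction. □
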